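# The Distance to Normality of $L_p$-Errors of Linear Estimators in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

For an arbitrary linear estimator in Gaussian noise and $1<p<\infty$, we determine the Kolmogorov and total variation distances between the standardized integrated $p$th power error and the normal law, up to factors depending only on $p$. Apart from finite risk, nothing is assumed about the design, the bias or the smoothing parameter. The case $p=1$ is covered when the ratio of bias to standard deviation is bounded. The proofs rest on a third moment theorem: the distance to normality of any convex function of a Gaussian vector is at most an absolute constant times its skewness. We deduce a central limit theorem for the full $L_p$-error, $1\le p<\infty$, of the cubic smoothing spline with evenly spaced design and a $C^4$ regression function. Under moment and bandwidth conditions it extends to non-normal errors.

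## 1. INTRODUCTION

We ask how far the global error of a curve estimator is from being normally distributed. Given observations $y_i=g(x_i)+\xi_i$, $1\le i\le n$, a linear estimator and its error are

$$g_n(t)=\sum_{i=1}^n k_i(t)y_i,\qquad I(p)=\int_T|g_n(t)-g(t)|^p\,d\mu(t),\qquad 1\le p<\infty .$$

Here $(T,\mu)$ is a $\sigma$-finite measure space and the weights $k_i$ are non-random. The guiding example is the cubic smoothing spline, the function $f$ minimizing

$$\lambda\int_0^1 f''(t)^2\,dt+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2. \tag{1.1}$$

Horváth [9] proved a central limit theorem for the stochastic part of $I(p)$ for this spline with evenly spaced design, as a basis for goodness-of-fit tests. His theorem allows a shift whose ratio to the standard deviation stays bounded, uniformly or in an integral norm. He left open the limit law of the full error for general $1\le p<\infty$. The bias is a real obstacle: unless $g$ satisfies boundary conditions, it is of larger order near the endpoints (Rice and Rosenblatt [21]). The proof in [9] uses the fact that the estimator is close to a convolution and so has short-range dependence. The same structure underlies the theorems for density estimators of Bickel and Rosenblatt [1], Csörgő and Horváth [5], and Giné, Mason and Zaitsev [8].

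We show that for normal errors this structure can be replaced by the convexity of the loss. The outcome is a necessary and sufficient condition for asymptotic normality, together with the exact order of the approximation.

We need some notation. Until Theorem 4, $\xi=(\xi_1,\dots,\xi_n)$ is a standard normal vector. We write $Z$ for a standard normal variable, and $\Phi,\varphi$ for its distribution function and density. For a random variable $Y$ put $\bar Y=(Y-EY)/(\operatorname{var}Y)^{1/2}$ and

$$d_K(Y)=\sup_x|P(\bar Y\le x)-\Phi(x)|,\quad d_{TV}(Y)=\sup_{B}|P(\bar Y\in B)-P(Z\in B)|,\quad \operatorname{sk}(Y)=E\bar Y^3 .$$

The pointwise error has the form

$$g_n(t)-g(t)=s(t)\{\langle e_t,\xi\rangle+r(t)\}, \tag{1.2}$$

where $s(t)$ is the standard deviation, $e_t$ is a unit vector, and $r(t)$ is the bias divided by $s(t)$. Only (1.2) is used, so correlated and heteroscedastic normal errors are included. Points with $s(t)=0$ add a constant to $I(p)$ and are removed from $T$. We assume $\mu(T)>0$ and $EI(p)<\infty$. With $m(x)=E|Z+x|^p$, define

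$$b=\int s^p\,m'(r)\,e_t\,d\mu,\qquad A=\int s^p\,m''(r)\,e_te_t^{\top}\,d\mu,$$

$$v^2=|b|^2+\operatorname{tr}A^2,\qquad \gamma=\frac{\langle b,Ab\rangle+\operatorname{tr}A^3}{v^3}.$$

Thus $b$ and $A$ are the mean gradient and the mean Hessian of $I(p)$ as a function of the noise.

**THEOREM 1.** *Let $1<p<\infty$. There are positive constants $c,C$, depending only on $p$, such that for every error of the form (1.2) with normal $\xi$,*

$$c\gamma\le d_K(I(p))\le d_{TV}(I(p))\le C\gamma,\qquad c\gamma\le\operatorname{sk}(I(p))\le C\gamma .$$

*The same is true for $p=1$ if $\sup_t|r(t)|\le R$, with constants depending only on $R$.*

The theorem also holds when $\xi$ is an infinite sequence and $e_t\in\ell_2$, that is, for general Gaussian processes. If $\|A\|$ is the operator norm, then

$$(\|A\|/v)^3\le\gamma\le\|A\|/v. \tag{1.3}$$

So, under the assumptions of Theorem 1, *a sequence of standardized errors is asymptotically normal if and only if $\|A\|/v\to0$.*

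The restriction for $p=1$ cannot be dropped. Let $P(|Z|>r)=1/n$ and $I(1)=\sum_{i\le n}(|\xi_i+r|+|\xi_i-r|)$. Then $\gamma=n^{-1/2}$, but $I(1)$ has an atom of mass $(1-1/n)^n$.

The first corollary concerns the studentized goodness-of-fit statistic of a smoother matrix $S$. It applies to smoothing splines of every order and to thin plate splines, for every design and every smoothing parameter.

**COROLLARY 1.** *Let $S$ be symmetric with $\|S\|=1$, let $s_i^2=(S^2)_{ii}$, and let $\xi$ be standard normal. For each $1\le p<\infty$, both distances to normality of $\sum_{s_i>0}s_i^{2-p}|(S\xi)_i|^p$ have exact order $\operatorname{tr}S^6/(\operatorname{tr}S^4)^{3/2}$. They tend to zero if and only if $\operatorname{tr}S^4\to\infty$.*

**COROLLARY 2.** *Let $X_1,\dots,X_n$ be jointly normal with means $0$, variances $1$ and correlation matrix $\Gamma$. For each $1\le p<\infty$, both distances to normality of $\sum|X_i|^p$ have exact order $\operatorname{tr}\Gamma^3/(\operatorname{tr}\Gamma^2)^{3/2}$. For a stationary sequence with spectral density in $L_3$ this order is $n^{-1/2}$.*

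For $p=2$ and $r=0$ the error is a quadratic form, and its exact rate is known from Nourdin and Peccati [16] and Neufcourt and Viens [13]. For $p\ne2$ we know of no two-sided bound valid for general covariances. Chatterjee [3] gives upper bounds for twice differentiable functionals. In the stationary setting of Breuer and Major [2], upper bounds were obtained by Fissler and Thäle [7], by Nualart and Zhou [19] under smoothness assumptions, and by Nourdin, Peccati and Yang [17]. For $\sum|X_i|$, the last paper gives the rate $n^{-1/2}$ when the correlations are summable. Corollary 2 gives it also for long-memory sequences, such as fractional Gaussian noise with Hurst index below $2/3$.

The upper bound in Theorem 1 comes from a general principle, which applies to the error in any norm.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. If $\xi$ is standard normal in $\mathbb R^n$, $F:\mathbb R^n\to\mathbb R$ is convex and not constant, and $E|F(\xi)|^3<\infty$, then*

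$$d_{TV}(F(\xi))\le C\operatorname{sk}(F(\xi)).$$

By Ehrhard's inequality [6], $F(\xi)$ is distributed as a convex nondecreasing function of $Z$. This known fact was used by Kwapień [11] and by Paouris and Valettas [20]. Nonnegativity of the skewness follows from it and the work of van Zwet [22], and also from a convexity theorem of Chen [4]. We have not found the normal approximation bound in the literature.

Convexity also gives the first correction to the critical values, with no Cramér-type condition. For related expansions for smooth Gaussian functionals see [15].

**THEOREM 3.** *Consider a sequence of errors satisfying the assumptions of Theorem 1, with $p$ (and $R$) fixed. Suppose that $\gamma\to0$ and $\sup_t|\langle e_t,b\rangle|=o(v)$; the latter is automatic if $r=0$. Then, locally uniformly in $z$, the $\Phi(z)$-quantile of the standardized $I(p)$ equals*

$$z+\operatorname{sk}(I(p))\Big\{\frac{z^2-1}{6}+o(1)\Big\}.$$

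Finally we return to the spline (1.1). Put $h=\lambda^{1/4}$. The error variance is normalized to $1$, and the conditions are:

C1. $x_i=i/n$, $T=[0,1]$, $g\in C^4[0,1]$, and $d\mu=w\,dt$ with $w$ bounded away from $0$ and $\infty$.

C2. $h\to0$ and $nh\to\infty$.

C3. The $\xi_i$ are i.i.d. with mean $0$ and variance $1$. For some $\alpha>2$ with $\alpha\ge2p-2$, we have $E|\xi_1|^\alpha<\infty$ and $n^{1/\alpha-1/2}=O(h)$.

**THEOREM 4.** *Let $1\le p<\infty$, and let $I_n(p)$ be the error of the cubic smoothing spline, bias included. Assume C1 and C2.*

(i) *If the errors are standard normal, then $d_{TV}(I_n(p))$ is $O(h^{1/2})$ for $p\le2$ and $O(h^{1/(2p-2)})$ for $p\ge2$.*

(ii) *If the errors satisfy C3, then $(I_n(p)-m_n)/\theta_n\to N(0,1)$ in distribution, where $m_n$ and $\theta_n^2$ are the mean and variance of $I_n(p)$ under normal errors.*

No boundary conditions are imposed on $g$, and the bias may dominate the noise. Under C1 this answers the question left open in [9]. For $\lambda$ proportional to $n^{-4/9}$, condition C3 asks for $\alpha\ge\max(18/7,\,2p-2)$.

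## 2. PROOFS

The letters $c,C$ denote positive constants which may change from line to line, and $\|Y\|_q=(E|Y|^q)^{1/q}$. In the first lemma the constants are absolute.

**LEMMA 1.** *Let $\psi$ be convex and nondecreasing on $\mathbb R$. Suppose $W=\psi(Z)$ satisfies $EW=0$, $EW^2=1$ and $E|W|^3<\infty$. Then*

$$d_{TV}(W)\le C\,EW^3. \tag{2.1}$$

*There is $c_0>0$ such that, if also $E|W|^5<\infty$ and $d_K(W)\le c_0$, then*

$$EW^3\le Cx_0^3\,d_K(W)+x_0^{-2}|EW^5|\qquad\text{for all }x_0\ge1. \tag{2.2}$$

*Proof.* Let $\kappa=EW^3$. Take a subgradient $\beta\ge0$ of $\psi$ at $0$ and put $\chi(z)=\psi(z)-\psi(0)-\beta z\ge0$. Then $\psi(0)=-E\chi(Z)$. For $z\ge0$ define

$$\psi_0(z)=\tfrac12\{\chi(z)+\chi(-z)\},\qquad \psi_1(z)=\tfrac12\{\psi(z)-\psi(-z)\}.$$

Both are nondecreasing and vanish at $0$, and $\psi_0$ is convex. Since $\psi(\pm z)=\psi(0)+\psi_0(z)\pm\psi_1(z)$, we have, with $Y=|Z|$,

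$$\kappa=E\{\psi_0(Y)-E\psi_0(Y)\}^3+3\operatorname{cov}(\psi_0(Y),\psi_1^2(Y)).$$

The distribution function of $Y$ is concave on $[0,\infty)$, and hence so is that of $\psi_0(Y)$. By Khinchine's representation, $\psi_0(Y)$ is distributed as $UY_0$, with $U$ uniform on $(0,1)$ and independent of $Y_0\ge0$. Its third central moment is therefore $\frac14E[Y_0(Y_0-EY_0)^2]\ge0$.

If $Y'$ is an independent copy of $Y$, the covariance equals

$$E[\{\psi_0(Y)-\psi_0(Y')\}\{\psi_1^2(Y)-\psi_1^2(Y')\};\,Y'<Y],$$

and the integrand is nonnegative. On the event $\{Y\ge1,\ Y'\le1/2\}$, convexity gives $\psi_0(Y')\le\psi_0(Y)/2$ and

$$\psi_1(Y)-\psi_1(Y')\ge\tfrac12\{\psi(Y)-\psi(Y/2)\}\ge\tfrac14\psi_1(Y).$$

As $\psi_0\psi_1^2$ is nondecreasing, we get $\kappa\ge cE[\psi_0(Y)\psi_1^2(Y)]$. Monotonicity of $\psi$ gives $\psi_1(z)\ge\max(\psi_0(z),\beta z/2)$. Hence, writing $\chi=\chi(Z)$,

$$\beta^2E[Z^2\chi]+E\chi^3\le C\kappa. \tag{2.3}$$

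In particular $\kappa\ge0$. In proving (2.1) we may assume that $\kappa$ is small.

Since $\operatorname{var}(\beta Z+\chi)=1$, we have $|1-\beta|\le\|\chi\|_3\le1/2$. Also $E\chi\le E[Z^2\chi]$, because $\psi_0(Y)$ and $Y^2$ are nonnegatively correlated. Thus (2.3) yields $E[(1+Z^2)\chi]+E\chi^2\le C\kappa$. The identity $1=\beta^2+2\beta E[Z\chi]+\operatorname{var}\chi$ now gives $|1-\beta|\le C\kappa$. Integration by parts on each half-line shows that $E|\chi'(Z)|=E[|Z|\chi]$. So $\Delta(z)=\psi(z)-z$ satisfies

$$E|\Delta'(Z)|+E|Z\Delta(Z)|+E\Delta^2(Z)\le C\kappa .$$

For a Borel set $B$, a change of variables gives $P(Z\in B)\ge\int1_B(\psi)\varphi(\psi)\psi'\,dz$. Using $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$, we obtain

$$P(W\in B)-P(Z\in B)\le E\big(1-\psi'(Z)e^{-Z\Delta(Z)-\Delta^2(Z)/2}\big)_+\le C\kappa .$$

Applying this also to the complement of $B$ proves (2.1).

Now let $d=d_K(W)$. From $P(W<\psi(z))\le\Phi(z)\le P(W\le\psi(z))$ we get

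$$|\Phi(\psi(z))-\Phi(z)|\le d. \tag{2.4}$$

If $c_0$ is small, then $|\Delta|\le Cd$ on $[-1,1]$. Convexity of $\Delta$ then gives, for all $z$,

$$\psi(z)\ge\ell(z):=z-\delta(1+|z|),\qquad \delta=Cd\le1/2 .$$

Therefore $D(x)=P(W>x)-P(\ell(Z)>x)$ satisfies $0\le D\le Cd$. For $k=3,5$ we have $|E\ell^k(Z)|\le Cd$ and $EW^k-E\ell^k(Z)=k\int x^{k-1}D(x)\,dx$. Since

$$\int x^2D\,dx\le Cx_0^3d+x_0^{-2}\int x^4D\,dx,$$

(2.2) follows. ∎

*Proof of Theorem 2.* Ehrhard's inequality [6] states that, for closed convex sets $K_0,K_1$ of positive probability and $0<\theta<1$,

$$\Phi^{-1}\big(P(\xi\in(1-\theta)K_0+\theta K_1)\big)\ge(1-\theta)\Phi^{-1}(P(\xi\in K_0))+\theta\,\Phi^{-1}(P(\xi\in K_1)).$$

Standardize $F$ and put $\psi(z)=\min\{x:P(F(\xi)\le x)\ge\Phi(z)\}$. Taking $K_j=\{F\le\psi(z_j)\}$ shows that $\psi$ is convex. As $\psi(Z)$ has the law of $F(\xi)$, the theorem follows from (2.1). ∎

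We prove Theorems 1 and 3 for all functionals

$$F(\xi)=\langle b,\xi\rangle+\int H_t(X_t)\,d\nu(t),\qquad X_t=\langle e_t,\xi\rangle,\qquad A=\int e_te_t^\top d\nu(t), \tag{2.5}$$

where $\nu$ is a finite nonzero measure and the $H_t$ are convex functions with

$$EH_t(Z)=EH_t'(Z)=0,\qquad E[ZH_t'(Z)]=1,\qquad |H_t'(x)|\le M(1+|x|)^M. \tag{2.6}$$

The variable $I(p)-EI(p)$ has this form, with $d\nu=s^pm''(r)\,d\mu$ and

$$H_t(x)=\{|x+r|^p-m(r)-m'(r)x\}/m''(r),\qquad r=r(t).$$

Only the last condition in (2.6) needs checking. For $p>1$, the function $m''(r)=p(p-1)E|Z+r|^{p-2}$ is of exact order $(1+|r|)^{p-2}$. The derivative $j$ of $|x|^p$ satisfies

$$|j(x+r)-j(r)|\le C|x|(|x|+|r|)^{p-2}\le C(1+|r|)^{p-2}(1+|x|)^p .$$

So $M$ depends only on $p$. For $p=1$ we have $m''=2\varphi$, and $M$ depends only on $R$.

Until the end of the proof of Theorem 3, constants depend only on $M$ and on the order $q\ge2$ of the moment considered. Put

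$$\rho(t,t')=\langle e_t,e_{t'}\rangle,\qquad V_t=\langle e_t,\nabla F(\xi)\rangle,\qquad a(t)=\langle e_t,Ae_t\rangle=\int\rho^2(t,t')\,d\nu(t'),$$

$$\omega_t^2=|Ae_t|^2+\int\rho^2(t,t')a(t')\,d\nu(t').$$

Since $a(t)\le|Ae_t|\le\|A\|$ and $\int|Ae_t|^2d\nu=\operatorname{tr}A^3$, we have

$$\omega_t^2\le2\|A\|^2,\qquad\int\omega_t^2\,d\nu\le2\operatorname{tr}A^3. \tag{2.7}$$

The next proof uses Meyer's inequalities in the manner of Nourdin and Nualart [14].

**LEMMA 2.** *We have $EF^2\ge v^2/2$, $\|F\|_q\le Cv$, and $\|V_t-\langle e_t,b\rangle\|_q\le C\omega_t$.*

*Proof.* The components of $F$ of degrees one and two in its Hermite expansion are $\langle b,\xi\rangle$ and $\frac12(\langle\xi,A\xi\rangle-\operatorname{tr}A)$. This gives the first claim.

Let $L$ be the Ornstein–Uhlenbeck generator and $\mathcal R=\nabla^2L^{-1}$. By Meyer's inequalities [18, Section 1.5], if $U\in L_q$ is orthogonal to all affine functions, then

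$$c\|U\|_q\le\big\|\,|\mathcal RU|_{HS}\big\|_q\le C\|U\|_q,$$

where $|\cdot|_{HS}$ is the Hilbert–Schmidt norm and the constants do not depend on the dimension.

Suppose that $EJ_t(Z)=E[ZJ_t(Z)]=0$ and $\|J_t(Z)\|_q\le C$. For bounded $f$ let $U=\int f(t)J_t(X_t)\,d\nu$. Then

$$\mathcal RU=\int f(t)(\mathcal RJ_t)(X_t)\,e_te_t^\top\,d\nu,$$

and $\|(\mathcal RJ_t)(Z)\|_q\le C$ by the one-dimensional inequality. Expand $|\mathcal RU|_{HS}^2$ as a double integral and apply Minkowski's inequality in $L_{q/2}$. This gives

$$\|U\|_q^2\le C\iint|f(t)f(t')|\rho^2(t,t')\,d\nu\,d\nu\le C\int f^2a\,d\nu. \tag{2.8}$$

Taking $f=1$ and $J_t=H_t$ gives the second claim. For the third, write

$$V_t-\langle e_t,b\rangle=\langle Ae_t,\xi\rangle+\int\rho(t,t')\{H_{t'}'(X_{t'})-X_{t'}\}\,d\nu(t')$$

and apply (2.8) with $f=\rho(t,\cdot)$. ∎

Multiplying $b$ and $\nu$ by the same positive constant does not change $\gamma$, so we assume $EF^2=1$. Then $c\le v\le C$, and by (2.7)

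$$\int\|V_t\|_q^2\,d\nu\le C\gamma. \tag{2.9}$$

Let $\xi=B_1$, where $B$ is a Brownian motion in $\mathbb R^n$. For $0\le\tau<1$ put $F_\tau(x)=EF(x+\sqrt{1-\tau}\,\xi)$. This function is smooth and its derivatives grow at most polynomially. We use the martingales

$$M_\tau=F_\tau(B_\tau),\qquad G_\tau=\nabla F_\tau(B_\tau),\qquad\Sigma_\tau=\nabla^2F_\tau(B_\tau),$$

and set $M_1=F(\xi)$. Note that $\langle e_t,G_\tau\rangle=E[V_t\mid B_\tau]$.

Let $D_\tau(t)$ and $D'_\tau(t)$ be the second and third derivatives of $x\mapsto EH_t(x+\sqrt{1-\tau}\,Z)$ at $\langle e_t,B_\tau\rangle$. Then $D_\tau(t)$ is a nonnegative martingale starting at $1$, and

$$\Sigma_\tau=\int D_\tau(t)\,e_te_t^\top d\nu,\qquad\nabla^3F_\tau(B_\tau)=\int D_\tau'(t)\,e_t^{\otimes3}d\nu .$$

Moving all derivatives but one onto the normal density, we get from (2.6)

$$\|D_\tau(t)\|_q\le C(1-\tau)^{-1/2},\qquad\|D'_\tau(t)\|_q\le C(1-\tau)^{-1}. \tag{2.10}$$

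We also need the Gaussian covariance identity. If $\eta$ is a centered normal vector with covariance $K$, and $\phi_1,\phi_2$ are smooth with polynomially bounded derivatives, then

$$\operatorname{cov}(\phi_1(\eta),\phi_2(\eta))=\int_0^1E\langle K\nabla\phi_1(\eta^\varrho),\nabla\phi_2(\eta)\rangle\,d\varrho. \tag{2.11}$$

Here $\eta^\varrho$ is a copy of $\eta$, jointly normal with it, with cross-covariance $\varrho K$.

For $\theta<\tau$, let $B^\theta$ agree with $B$ up to time $\theta$ and then continue independently. Let $M_\tau^\theta,G_\tau^\theta,\Sigma_\tau^\theta$ be computed from $B^\theta$, and put

$$Q_{\theta,\tau}=\langle G^\theta_\tau,\Sigma_\tau G_\tau\rangle .$$

By Hölder's inequality, (2.9) and (2.10),

$$\|Q_{\theta,\tau}\|_2\le\int\|D_\tau(t)\|_6\|V_t\|_6^2\,d\nu\le C\gamma(1-\tau)^{-1/2}. \tag{2.12}$$

**LEMMA 3.** *Let $f$ be smooth with polynomially bounded derivatives, and put $f_\tau(x)=Ef(x+(1-EM_\tau^2)^{1/2}Z)$. For $0\le\tau_0\le1$,*

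$$Ef_{\tau_0}(M_{\tau_0})-Ef(Z)=\iint_{0<\theta<\tau<\tau_0}E[f_\tau'''(M_\tau^\theta)\,Q_{\theta,\tau}]\,d\theta\,d\tau. \tag{2.13}$$

*In particular,*

$$EF^3=6\iint_{0<\theta<\tau<1}EQ_{\theta,\tau}\,d\theta\,d\tau,\qquad |EF^3|+|EF^5|\le C\gamma. \tag{2.14}$$

*Proof.* We have $M_0=0$, $dM_\tau=\langle G_\tau,dB_\tau\rangle$ and $\partial_\tau f_\tau=-\frac12E|G_\tau|^2f_\tau''$. Itô's formula gives

$$\frac d{d\tau}Ef_\tau(M_\tau)=\tfrac12\operatorname{cov}\big(f_\tau''(M_\tau),|G_\tau|^2\big).$$

Apply (2.11) with $\eta=B_\tau$ and $\theta=\varrho\tau$. This proves (2.13) for $\tau_0<1$, and (2.12) allows us to let $\tau_0\to1$. For (2.14) take $f(x)=x^3$ and $f(x)=x^5$, and use (2.12) and $\|M_\tau\|_4\le C$. ∎

The next lemma shows that there is no cancellation in the third moment. Its starting point, identity (2.15), was suggested by the convexity theorem in [4].

**LEMMA 4.** *We have $EF^3\ge c\gamma$.*

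*Proof.* By (2.6), $\varphi(x)H_t''(dx)$ is a probability measure. Let $P_t$ be the law under which $\langle e_t,B_1\rangle$ has this distribution, while the conditional law of $B$ given $\langle e_t,B_1\rangle$ is unchanged. On the path up to time $\tau<1$, the density of $P_t$ is $D_\tau(t)$. Write $E_t$ for its expectation, and put

$$Y_t=\int_0^1\langle e_t,G_\tau\rangle\,d\tau,\qquad y_t=(E_tY_t^2)^{1/2}.$$

Since $E[G_\tau^\theta\mid B]=G_\theta$, we have

$$EQ_{\theta,\tau}=\int E_t[\langle e_t,G_\theta\rangle\langle e_t,G_\tau\rangle]\,d\nu(t).$$

The estimate in (2.12) justifies Fubini's theorem, and (2.14) becomes

$$EF^3=3\int y_t^2\,d\nu(t). \tag{2.15}$$

We bound $y_t$ from below in two ways. First,

$$E_tY_t-\langle e_t,b\rangle=\int_0^1E[D_\tau(t)\langle e_t,G_\tau-b\rangle]\,d\tau .$$

By Lemma 2 and (2.10),

$$|\langle e_t,b\rangle|\le y_t+C\omega_t. \tag{2.16}$$

Second, let $0<\varepsilon\le1/4$. Choose a unit vector $e$ with $\langle e,Ae_t\rangle=|Ae_t|$, and put $N=\langle e,2B_\varepsilon-B_{2\varepsilon}\rangle$. Then $\operatorname{cov}(N,B_\tau)=(\varepsilon-|\tau-\varepsilon|)_+\,e$. In particular $N$ is independent of $B_1$, so $E_tN^2=2\varepsilon$. Gaussian integration by parts, conditionally on $B_1$, gives

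$$E_t[NY_t]=\int_0^{2\varepsilon}(\varepsilon-|\tau-\varepsilon|)\,E[D_\tau(t)\langle e,\Sigma_\tau e_t\rangle]\,d\tau .$$

The martingale $\Sigma_\tau e_t$ has mean $Ae_t$, and $\int_0^1E|\Sigma_\tau e_t|^2d\tau=\operatorname{var}V_t\le C\omega_t^2$. Its second moment is nondecreasing, so $E|\Sigma_\tau e_t|^2\le C\omega_t^2$ for $\tau\le1/2$. For such $\tau$ we also have

$$E(D_\tau(t)-1)^2=\int_0^\tau E D'_\theta(t)^2\,d\theta\le C\tau .$$

Consequently

$$\varepsilon^2\big(|Ae_t|-C\varepsilon^{1/2}\omega_t\big)\le E_t[NY_t]\le(2\varepsilon)^{1/2}y_t .$$

Thus $|Ae_t|^2\le C\varepsilon^{-3}y_t^2+C\varepsilon\omega_t^2$. Integrating, and using (2.7) and (2.15), we get

$$\operatorname{tr}A^3\le C\varepsilon^{-3}EF^3+C\varepsilon\operatorname{tr}A^3 .$$

A small fixed $\varepsilon$ gives $\operatorname{tr}A^3\le CEF^3$. Squaring and integrating (2.16) then gives $\langle b,Ab\rangle\le CEF^3$. ∎

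*Proof of Theorem 1.* Lemmas 3 and 4 give the bounds on the skewness. Since $F$ is convex, Theorem 2 gives $d_{TV}\le C\gamma$. If $d_K>c_0$, the lower bound holds because $\gamma\le1$. Otherwise (2.2) gives $c\gamma\le Cx_0^3d_K+Cx_0^{-2}\gamma$, and we take a large fixed $x_0$.

If $e_t\in\ell_2$, replace $e_t$ by its normalized projection on the first $n$ coordinates, or by the first basis vector if that projection vanishes. By dominated convergence, the resulting errors converge in every $L_q$, the vectors $b$ converge in norm, and the operators $A$ converge in trace norm. The moment bounds and the convexity of $\psi$ pass to the limit, and Lemma 1 uses nothing else. ∎

*Proof of the corollaries.* In both cases $r=0$, so $b=0$. In Corollary 1, $A=m''(0)S^2$ and $1\le\operatorname{tr}S^6\le\operatorname{tr}S^4$.

In Corollary 2, $A/m''(0)$ and $\Gamma$ have the same nonzero eigenvalues. Hölder's inequality gives $\gamma\ge n^{-1/2}$, and $\operatorname{tr}\Gamma^2\ge n$. In the stationary case, let $f$ be the spectral density with respect to normalized Lebesgue measure. The eigenvalues of $\Gamma$ are $\int f|\phi_j|^2$, for orthonormal trigonometric polynomials with $\sum_j|\phi_j|^2=n$. Jensen's inequality gives $\operatorname{tr}\Gamma^3\le n\int f^3$. ∎

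*Proof of Theorem 3.* Keep the normalization $EF^2=1$, and put $\kappa=EF^3$ and $\delta=\|A\|+\sup_t|\langle e_t,b\rangle|$. By (1.3), $\delta\to0$. By Lemma 2 and (2.7), $\|V_t\|_q\le C\delta$.

Fix a smooth $f$ whose derivative has compact support. Apply (2.11), with $\eta=(B_\tau^\theta,B_\tau)$, to $\operatorname{cov}(f_\tau'''(M_\tau^\theta),Q_{\theta,\tau})$. The integrand is a sum of bounded multiples of

$$\langle\Sigma_\tau^\theta\tilde G,\Sigma_\tau G_\tau\rangle,\qquad\langle\Sigma_\tau G_\tau^\theta,\Sigma_\tau\tilde G\rangle,\qquad\nabla^3F_\tau(B_\tau)[G_\tau^\theta,G_\tau,\tilde G],$$

where $\tilde G$ has the law of $G_\tau$. We have $|\int\phi(t)e_t\,d\nu|^2\le\|A\|\int\phi^2d\nu$ for every $\phi$. Hence, for any copies $\Sigma,G$ of $\Sigma_\tau,G_\tau$, whatever their joint law,

$$E|\Sigma G|^2\le\|A\|\int\|D_\tau(t)\|_4^2\|V_t\|_4^2\,d\nu\le\frac{C\delta\gamma}{1-\tau}.$$

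The third expression has mean absolute value at most $\int\|D'_\tau(t)\|_4\|V_t\|_4^3\,d\nu\le C\delta\gamma/(1-\tau)$. Taking the geometric mean with the bound from (2.12), we get

$$|\operatorname{cov}(f_\tau'''(M_\tau^\theta),Q_{\theta,\tau})|\le C_f\,\gamma\,\delta^{1/2}(1-\tau)^{-3/4}.$$

Formula (2.13) applied to $f'''$ shows that $Ef'''_\tau(M_\tau)=Ef'''(Z)+O(\gamma)$, uniformly in $\tau$. Since $c\gamma\le\kappa\le C\gamma$, (2.13) and (2.14) now give

$$\frac{Ef(F)-Ef(Z)}{\kappa}\to\tfrac16Ef'''(Z)=\tfrac16E[f'(Z)(Z^2-1)]. \tag{2.17}$$

Let $\psi(z)$ be the $\Phi(z)$-quantile of $F$. The functions $(\psi(z)-z)/\kappa$ are convex, and by (2.4) they are eventually bounded on each compact set. So every subsequence has a further subsequence converging locally uniformly to some $\Delta_0$. Since $\psi$ is monotone, eventually $f(\psi(z))=f(z)$ outside a fixed compact set. Along the subsequence, the left side of (2.17) therefore tends to $E[f'(Z)\Delta_0(Z)]$. As $f'$ is an arbitrary test function, $\Delta_0(z)=(z^2-1)/6$. ∎

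We turn to the spline. From now on C1 and C2 hold, $n$ is large, and constants may depend on $p$, $g$ and $w$. Let $\mathcal Sy$ be the spline fitted to a vector $y$, and put

$$\langle f_1,f_2\rangle_*=\frac1n\sum_if_1(x_i)f_2(x_i)+\lambda\int_0^1f_1''f_2'' .$$

The spline is characterized by

$$\langle\mathcal Sy,f\rangle_*=\frac1n\sum_iy_if(x_i)\qquad\text{for all }f\in W_2^2[0,1]. \tag{2.18}$$

In particular $\|\mathcal Sy\|_*\le n^{-1/2}|y|$.

Divide $[0,1]$ into $\lfloor1/h\rfloor$ equal intervals $J$. On each $J$, a function $f$ differs from a linear function by a remainder $f_0$ with $|f_0|+h|f_0'|\le Ch^{3/2}(\int_Jf''^2)^{1/2}$. A linear function is bounded on $J$ by a constant times its root mean square over the design points in $J$. Hence

$$\sum_J\big(h\max_Jf^2+h^3\max_Jf'^2\big)\le C\|f\|_*^2. \tag{2.19}$$

We also need localized fitted splines. Let $\phi\in C^4(\mathbb R)$ be constant on $(-\infty,3/n]$ and on $[1-3/n,\infty)$. With $\mathcal B$ the centered cardinal cubic B-spline, put $\zeta(t)=\sum_{i\in\mathbb Z}\phi(i/n)\mathcal B(nt-i)$. This function is constant near $0$ and near $1$. The jump of $\zeta'''$ at $x_i$ is $n^3\Delta^4\phi(x_i)$, where $\Delta^4$ is the central fourth difference with step $1/n$. Integration by parts in (2.18) gives

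$$\zeta=\mathcal Sy,\qquad y_i=\zeta(x_i)+\lambda n^4\Delta^4\phi(x_i),\qquad|y_i|\le\sup|\phi|+h^4\sup|\phi^{(4)}|. \tag{2.20}$$

Both $\zeta$ and $y$ vanish at distances greater than $2/n$ from the support of $\phi$.

**LEMMA 5.** *Uniformly in $t,t'\in[0,1]$,*

$$c\le nh\,s^2(t)\le C,\qquad|e_t-e_{t'}|\le C|t-t'|/h,\qquad\Big\|\int_0^1e_te_t^\top dt\Big\|\le Ch .$$

*Proof.* We have $\mathcal Sy(t)=s(t)\langle e_t,y\rangle$, so (2.19) gives the upper bound on $s(t)$.

For the lower bound, use (2.20) with a function $0\le\phi\le1$ which equals $1$ on $[t-h,t+h]$, satisfies $h^4|\phi^{(4)}|\le C$, and vanishes on $[0,1]$ outside an interval of length $Ch$. If $t$ is within $3h$ of an endpoint, let $\phi=1$ on that whole side. Then $\mathcal Sy(t)=1$ and $|y|^2\le Cnh$.

The other two claims now follow from the bounds on $\max|(\mathcal Sy)'|$ and $\int(\mathcal Sy)^2$ given by (2.19). ∎

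From now on we multiply $I_n(p)$ by $(nh)^{p/2}$. The measure $s^pd\mu$ in the definitions of $b$ and $A$ is then replaced by a measure whose density is bounded away from $0$ and $\infty$. Let $u=Eg_n-g$ be the bias, and put

$$U_J=\max_J|u|,\qquad R_J=1+(nh)^{1/2}U_J .$$

The next lemma replaces an asymptotic expansion of the bias.

**LEMMA 6.** *We have $v^2\ge ch^2\sum_JR_J^{2p-2}$.*

*Proof.* By (2.18), in the sense of distributions on $(0,1)$,

$$u^{(4)}=-g^{(4)}-\frac1{nh^4}\sum_iu(x_i)\delta_{x_i}. \tag{2.21}$$

Let $K=\max|g^{(4)}|$. By (2.21), on $J$ the function $u$ is a cubic polynomial plus a remainder $f_0$ with $|f_0|+h|f_0'|\le C(U_J+Kh^4)$. Markov's inequality for cubics gives

$$h\max_J|u'|\le C(U_J+Kh^4). \tag{2.22}$$

Suppose $K>0$. There is a fixed interval on which $g^{(4)}$ has constant sign and $|g^{(4)}|\ge K/2$. For $J$ inside it, test (2.21) against a smooth nonnegative bump of height $1$ and width of order $h$, supported inside $J$. This gives $Kh\le CU_Jh^{-3}$, that is, $U_J\ge c_1Kh^4$.

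Call any $J$ with $U_J\ge c_1Kh^4$ *good*; if $K=0$, all intervals are good. At least $c/h$ intervals are good, and every other interval has a smaller $R_J$ than each good one. It therefore suffices to prove the lemma with the sum restricted to good intervals.

If $R_J\le2$, then $m''(r)\ge c$ on $J$. By Lemma 5, $\rho(t,t')\ge1/2$ when $|t-t'|\le ch$. So $J\times J$ contributes at least $ch^2$ to $\operatorname{tr}A^2=\iint\rho^2\,d\nu\,d\nu$.

If $J$ is good and $R_J>2$, then (2.22) provides an interval $J'\subset J$ of length $ch$ on which $u$ has constant sign and $|u|\ge U_J/2$. On $J'$, the function $m'(r)$ has the same sign and $|m'(r)|\ge cR_J^{p-1}$. In (2.20) take a bump of this sign and of height $1$, supported in the middle half of $J'$. We obtain a vector $y^J$, supported on the design points inside $J'$, with

$$|y^J|^2\le Cnh,\qquad\langle b,y^J\rangle\ge c\,h\,(nh)^{1/2}R_J^{p-1}.$$

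These vectors are orthogonal. By Bessel's inequality, $|b|^2\ge ch^2\sum R_J^{2p-2}$, the sum being over such $J$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 4.* (i) Let $R_*=\max_JR_J$. Lemma 6 gives $v\ge c\max(h^{1/2},hR_*^{p-1})$. For $p>1$, Lemma 5 gives $\|A\|\le ChR_*^{\max(p-2,0)}$.

If $1<p\le2$, then $\|A\|/v\le Ch^{1/2}$. If $p>2$, then

$$v\ge c\,(h^{1/2})^{1/(p-1)}(hR_*^{p-1})^{(p-2)/(p-1)},$$

so $\|A\|/v\le Ch^{1/(2p-2)}$. In both cases Theorem 1 and (1.3) apply.

For $p=1$ we use Theorem 2 directly. For each $n$ the function $r$ is bounded, so the identity in (2.14) is valid. It is homogeneous and needs no normalization. The derivative of $|x|$ is bounded, and the second derivative of $x\mapsto E|x+\sqrt{1-\tau}\,Z|$ is at most $(1-\tau)^{-1/2}$. Lemma 5 therefore gives

$$|G_\tau|^2\le Ch,\qquad\|\Sigma_\tau\|\le Ch(1-\tau)^{-1/2}.$$

So the third central moment is at most $Ch^2$. The variance is at least $v^2/2\ge ch$, and the skewness is $O(h^{1/2})$.

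(ii) As in [9], we use the approximation of Komlós, Major and Tusnády [10] and Major [12]. On a suitable probability space there are independent standard normal variables $\xi_i'$ with

$$\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|=o(n^{1/\alpha})\quad\text{a.s.}$$

Let $f=\mathcal S(\xi-\xi')$. By (2.18), summation by parts and (2.19),

$$\|f\|_*^2\le o(n^{1/\alpha-1})\Big(|f(1)|+\int_0^1|f'|\Big)\le o(n^{1/\alpha})(nh)^{-1}\|f\|_* .$$

Put $X_t=\langle e_t,\xi\rangle$ and $X'_t=\langle e_t,\xi'\rangle$. By Lemma 5, (2.19) and C3,

$$\int_0^1(X_t-X_t')^2dt\le Cnh\|f\|_*^2=o(h)\quad\text{a.s.}$$

The Marcinkiewicz–Zygmund inequality gives $\sup_tE|X_t|^\alpha=O(1)$. As $2p-2\le\alpha$, Lemma 6 implies

$$\int_0^1(1+|X_t|+|X_t'|+|r(t)|)^{2p-2}dt=O_P\Big(h\sum_JR_J^{2p-2}\Big)=O_P(v^2/h).$$

By the mean value theorem and the Cauchy–Schwarz inequality, the rescaled errors computed from $\xi$ and from $\xi'$ differ by $o_P(v)$. The latter has variance at least $v^2/2$, so (ii) follows from (i). ∎

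## REFERENCES

1. P. J. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates, *Ann. Statist.* **1** (1973), 1071–1095.
2. P. Breuer and P. Major, Central limit theorems for non-linear functionals of Gaussian fields, *J. Multivariate Anal.* **13** (1983), 425–441.
3. S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, *Probab. Theory Related Fields* **143** (2009), 1–40.
4. W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions, arXiv preprint, 2023.
5. M. Csörgő and L. Horváth, Central limit theorems for $L_p$-norms of density estimators, *Probab. Theory Related Fields* **80** (1988), 269–291.
6. A. Ehrhard, Symétrisation dans l'espace de Gauss, *Math. Scand.* **53** (1983), 281–301.
7. T. Fissler and C. Thäle, A new quantitative central limit theorem on the Wiener space with applications to Gaussian processes, arXiv:1610.01456.
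8. E. Giné, D. M. Mason, and A. Yu. Zaitsev, The $L_1$-norm density estimator process, *Ann. Probab.* **31** (2003), 719–768.
9. L. Horváth, Asymptotics for global measures of accuracy of splines, *J. Approx. Theory* **73** (1993), 270–287.
10. J. Komlós, P. Major, and G. Tusnády, An approximation of partial sums of independent R.V.'s and the sample D.F. II, *Z. Wahrsch. Verw. Gebiete* **34** (1976), 33–58.
11. S. Kwapień, A remark on the median and the expectation of convex functions of Gaussian vectors, in "Probability in Banach Spaces 9," pp. 271–272, Birkhäuser, Boston, 1994.
12. P. Major, The approximation of partial sums of independent R.V.'s, *Z. Wahrsch. Verw. Gebiete* **35** (1976), 213–220.
13. L. Neufcourt and F. G. Viens, A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences, *ALEA* **13** (2016), 239–264.
14. I. Nourdin and D. Nualart, The functional Breuer–Major theorem, *Probab. Theory Related Fields* **176** (2020), 203–218.
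15. I. Nourdin and G. Peccati, Stein's method and exact Berry–Esseen asymptotics for functionals of Gaussian fields, *Ann. Probab.* **37** (2009), 2231–2261.
16. I. Nourdin and G. Peccati, The optimal fourth moment theorem, *Proc. Amer. Math. Soc.* **143** (2015), 3123–3133.
17. I. Nourdin, G. Peccati, and X. Yang, Berry–Esseen bounds in the Breuer–Major CLT and Gebelein's inequality, *Electron. Commun. Probab.* **24** (2019), paper 34.
18. D. Nualart, "The Malliavin Calculus and Related Topics," 2nd ed., Springer, Berlin, 2006.
19. D. Nualart and H. Zhou, Total variation estimates in the Breuer–Major theorem, *Ann. Inst. H. Poincaré Probab. Statist.* **57** (2021), 740–777.
20. G. Paouris and P. Valettas, A Gaussian small deviation inequality for convex functions, *Ann. Probab.* **46** (2018), 1441–1454.
21. J. Rice and M. Rosenblatt, Smoothing splines: Regression, derivatives and deconvolution, *Ann. Statist.* **11** (1983), 141–156.
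22. W. R. van Zwet, "Convex Transformations of Random Variables," Mathematisch Centrum, Amsterdam, 1964.
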